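# Linear optimization over division rings and its feasible regions: too many for any field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvorak and Kolmogorov verified Farkas' lemma over linearly ordered division rings, where multiplication need not commute. We ask how many more linear programs this generality covers. Over linearly ordered fields, $n$ inequalities in a fixed number $d$ of variables define $2^{O(n\log n)}$ combinatorial types of simple polytopes. We show that division rings add no types for $d\le3$, whereas for every $d\ge4$ almost all types have no commutative counterpart. For $d=5$ and $d=7$, the numbers of types are $2^{\Theta(n^2)}$ and $2^{\Theta(n^3)}$, the growth rates of all shellable spheres.

**Keywords:** linear programming, ordered division rings, simple polytopes, shellable spheres

## 1 Introduction

Duality in linear optimization does not depend on the commutativity of multiplication. The following theorem of alternatives is a special case of a result of Bartl [5]. Dvorak and Kolmogorov [9] verified that result in Lean 4, defining a typeclass of linearly ordered division rings for the purpose.

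**Theorem 1** (`coordinateFarkasBartl`, matrix form). Let $R$ be a linearly ordered division ring. Let $A$ be a finite matrix and $b$ a column vector over $R$. Exactly one of the following exists:

- nonnegative column vector $x$ such that $Ax=b$
- row vector $y$ such that $yA\ge0$ and $yb<0$

It is natural to ask how much of this generality is new. Noncommutative ordered division rings have been known since Hilbert, and Pappus's theorem fails over them, so some new configurations are to be expected. We ask whether the new feasible regions are rare exceptions or the rule. To make this precise, we count them.

**Definition 2.** Let $R$ be a linearly ordered division ring. Let $Ax\le b$ be a system of $n$ inequalities in $d$ variables over $R$. For a solution $x$, let $T(x)$ be the set of indices of the inequalities that are tight at $x$. The system is *simple* if the following conditions hold:

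- its solution set is nonempty and bounded
- for every solution $x$, the rows $A_i$ with $i\in T(x)$ are left linearly independent

The *complex* of a simple system is the family of all sets $T(x)$. Its *type* is this family up to a permutation of the indices. We write $P_R(d,n)$ for the number of types over $R$, and $P(d,n)$ for the number of types over all linearly ordered division rings together.

Over $\mathbb R$, these are the combinatorial types of simple $d$-polytopes with at most $n$ facets. Other linearly ordered fields give nothing more. Indeed, Fourier–Motzkin elimination shows that passing to the real closure preserves simplicity and the complex, and Tarski's theorem then transfers the system to $\mathbb R$. The bounds of Goodman and Pollack [11] and Alon [2] therefore read as follows.

**Theorem 3** (`fewPolytopes`). Over all linearly ordered fields together, there are $2^{O(n\log n)}$ types for fixed $d$. There are $2^{O(n^3)}$ types when $d$ is unrestricted.

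This paper makes the following contributions.

- We show that Theorem 3 fails over division rings in every dimension $d\ge4$, and in no smaller dimension.
- We determine $\log P(d,n)$ up to a constant factor for $d=5$ and $d=7$. We determine $\log\log P(d,n)$ up to an absolute constant factor whenever $d\ge5$ and $n/d$ is large.
- We show that every cost function on $\{0,1\}^n$, with hard constraints allowed, is computed by a linear program of size $O(n)$ over a suitable division ring.

The proofs are conventional ones and have not been formalized.

### 1.1 Counting feasible regions

**Theorem 4** (`upperBound`). The complex of a simple system in $d$ variables is a shellable $(d-1)$-sphere. If $d\le3$, every type occurs over $\mathbb Q$. For fixed $d\ge4$, we have $\log P(d,n)=O(n^{\lfloor d/2\rfloor})$.

Our main result is the lower bound. A single division ring serves for all $d$ and $n$.

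**Theorem 5** (`manyPolytopes`). There is a linearly ordered division ring $D$ such that the following hold for all integers $m\ge1$:

- if $n\ge5m^2+6$, then $P_D(4,n)\ge2^{m^3}/n!$
- if $d\ge5$ and $n\ge11dm$, then $P_D(d,n)\ge2^{m^r}/n!$, where $r=\lfloor(d+5)/4\rfloor$

**Corollary 6** (`growthRates`). For fixed $d$, the logarithm of the number of types grows as follows.

| $d$ | fields | division rings, lower bound | division rings, upper bound |
|---|---|---|---|
| $4$ | $O(n\log n)$ | $\Omega(n^{3/2})$ | $O(n^2)$ |
| $5$ | $O(n\log n)$ | $\Omega(n^2)$ | $O(n^2)$ |
| $7$ | $O(n\log n)$ | $\Omega(n^3)$ | $O(n^3)$ |
| any $d\ge5$ | $O(n\log n)$ | $\Omega(n^{\lfloor(d+5)/4\rfloor})$ | $O(n^{\lfloor d/2\rfloor})$ |

In particular, for every fixed $d\ge4$, almost none of the types over $D$ occurs over a linearly ordered field. Furthermore, there is a constant $C$ such that, uniformly for $d\ge5$ and $n\ge Cd$,
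$$\log\log P(d,n)=\Theta\big(d\log(n/d)\big).$$

The upper bound holds for all shellable spheres. In dimensions five and seven, therefore, requiring a shellable sphere to come from linear inequalities over $D$ costs only a constant factor in the exponent.

### 1.2 Cost functions with hard constraints

Dvorak and Kolmogorov motivate their infinite value $\top$ by discrete problems with hard constraints. Over division rings, every such problem has a short description.

**Theorem 7** (`linearSizeFormulation`). Let $F$ be a linearly ordered field. Let $f:\{0,1\}^n\to F\cup\{\top\}$ be any function, where $n\ge1$. There exist a linearly ordered division ring $R\supseteq F$, a system of $16n+17$ linear inequalities over $R$ in variables $(s,x)$, and an affine function $c(x)$ such that, for every $s\in\{0,1\}^n$:

- if $f(s)=\top$, then no $x$ satisfies the system
- otherwise exactly one $x$ satisfies the system, and $c(x)=f(s)$

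Over $\mathbb R$, Hrubeš and Talebanfard [13] showed that $2^{(1/3-o(1))n}$ inequalities can be necessary, already for functions with values in $\{0,\top\}$.

#### 1.2.1 Example: a cycle of exchanges

Let $w$ and $z$ be positive, and consider the system
$$x_0\ge1,\qquad x_1\ge w^{-1}x_0,\qquad x_2\ge z^{-1}x_1,\qquad x_3\ge wx_2,\qquad x_0\ge zx_3.$$
It has a solution if and only if $zwz^{-1}w^{-1}\le1$. Over a field, this always holds. Over a division ring, we can offer $m$ values of $w$ and $m$ values of $z$ and prescribe all $m^2$ answers independently (Lemma 12).

The difficulty is to make all these answers visible in one feasible region of fixed dimension. If we simply list the inequalities for all values of $w$, the strongest ones make the others redundant. We instead place the alternatives at the vertices of a polygon, and let each vertex of a deformed product of polygons evaluate one word.

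### 1.3 Structure of this paper

In Section 2, we establish the basic properties of simple systems. In Section 3, we prove `upperBound`. In Section 4, we construct $D$. In Sections 5 and 6, we prove the two parts of `manyPolytopes` and obtain `growthRates` as a corollary. In Section 7, we prove `linearSizeFormulation`.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$. Logarithms of counts are binary. Throughout this section, $R$ is a linearly ordered division ring. Its center contains $\mathbb Q$.

Coefficients multiply variables from the left. Hence rows are combined from the left, and the line through $x$ with direction $u$ consists of the points $x+u\lambda$. As over a field, linear equations with independent rows are solvable for every right-hand side.

### 2.1 Vertices and edges

**Lemma 8** (`vertexStructure`). Let $\Delta$ be the complex of a simple system in $d\ge1$ variables.

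1. $\Delta$ is closed under taking subsets. Every maximal member has $d$ elements and is the tight set of exactly one solution, called a *vertex*.
2. Every member with $d-1$ elements lies in exactly two maximal members. It is the tight set of the interior points of the segment between the two vertices, called an *edge*.
3. $\Delta$ is shellable. In particular, the vertices and edges form a connected graph.

*Proof.* Let $x$ be a solution and $S\subseteq T(x)$. Choose $u$ with $A_iu=0$ for $i\in S$ and $A_iu=-1$ for $i\in T(x)\setminus S$. For small $\lambda>0$, the point $x+u\lambda$ is a solution with tight set $S$.

If $|T(x)|<d$, choose $u\ne0$ with $A_iu=0$ for all $i\in T(x)$. By boundedness, the solutions on the line $x+u\lambda$ form a segment with $x$ in its interior. The tight set equals $T(x)$ at interior points and is larger at both ends. If $|T(x)|=d-1$, the line contains every point at which $T(x)$ is tight. Since $d$ independent equations determine a point, the first two claims follow.

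For the third claim, choose a rational $t$ such that $c=(1,t,\dots,t^{d-1})$ takes different values at different vertices. Only finitely many $t$ fail. Order the vertices by the value of $c$.

Let $v$ be a vertex and write $c=-\sum_{i\in T(v)}\gamma_iA_i$. Then
$$cx-cv=\sum_{i\in T(v)}\gamma_i(b_i-A_ix).$$
If a vertex $v'$ precedes $v$, there is an index $i\in T(v)\setminus T(v')$ with $\gamma_i<0$. By the same formula, the neighbor of $v$ along the edge with tight set $T(v)\setminus\{i\}$ also precedes $v$. Since $T(v)\cap T(v')\subseteq T(v)\setminus\{i\}$, this is the shelling condition. ∎

**Lemma 9** (`cutting`). Consider a simple system in $d\ge2$ variables. Let $h$ be an affine function that vanishes at no vertex.

1. If $h$ is positive at some solution, then adding the inequality $h\ge0$ gives a simple system.
2. If $h$ takes both signs at vertices, then eliminating a variable by the equation $h=0$ gives a simple system in $d-1$ variables. Its maximal tight sets are the tight sets of those edges along which $h$ changes sign.

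*Proof.* Let $c$ be the linear part of $h$. Let $x$ be a solution with $h(x)=0$, and let $v$ be a vertex with $T(v)\supseteq T(x)$. If $c$ were a left combination of the rows tight at $x$, we would have $h(v)=h(x)=0$. Hence these rows together with $c$ are independent. This proves the first claim.

Eliminating a variable reduces the rows modulo $c$, so the tight rows remain independent. The new solution set is bounded, and it is nonempty by convexity. Its maximal tight sets have $d-1$ elements, so they belong to interior points of edges. An edge contains a zero of $h$ exactly when $h$ has opposite signs at its ends. ∎

### 2.2 Infinitesimal perturbations

An element $a\in R$ is *limited* if $|a|$ is at most some integer. Its *standard part* is the real number $\operatorname{st}a=\sup\{r\in\mathbb Q:r\le a\}$. This map is a ring homomorphism from the limited elements to $\mathbb R$, and it preserves weak inequalities. We apply it entrywise to vectors, matrices and affine functions.

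**Lemma 10** (`perturbation`). Let $Ax\le b$ be a simple system over $\mathbb R$ with complex $\Delta$. Let $A'x\le b'$ be a system over $R$ with $\operatorname{st}A'=A$ and $\operatorname{st}b'=b$. Then $A'x\le b'$ is simple with complex $\Delta$. The standard part of each of its vertices is the real vertex with the same tight set.

*Proof.* For $S\in\Delta$, the rows of $A'_S$ are independent. Otherwise, take a dependency, scale it from the left so that its largest coefficient in absolute value is $1$, and pass to standard parts.

Every solution $x$ of $A'x\le b'$ is limited. Otherwise, with $\mu=\max_j|x_j|$, the vector $u=\operatorname{st}(x\mu^{-1})$ would be nonzero and satisfy $Au\le0$, contrary to boundedness. Thus $\operatorname{st}x$ solves the real system, and its tight set contains that of $x$. It follows that the perturbed solution set is bounded and that all its tight sets lie in $\Delta$.

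Conversely, let $v$ be a real vertex with tight set $S$, and let $x$ solve $A'_Sx=b'_S$. Since $A_S$ is invertible, the same scaling argument shows that $x$ is limited. Hence $\operatorname{st}x=v$, and $x$ satisfies the remaining inequalities strictly. So the perturbed system is simple, and its complex contains every maximal member of $\Delta$. By Lemma 8, the two complexes are equal. ∎

## 3 Proving the upper bound

By Lemma 8, the complex is pure and shellable, and every face of codimension one lies in exactly two maximal faces. Such a complex is a sphere (Danaraj and Klee [8]).

For $d\le2$, it is a pair of points or a cycle. For $d=3$, Steinitz's theorem realizes it as the boundary of a simplicial polytope, which can be taken rational. The polar polytope gives a simple system over $\mathbb Q$.

Now fix $d\ge4$. A simplicial $(d-1)$-sphere on at most $n$ vertices has $O(n^{\lfloor d/2\rfloor})$ maximal faces (Stanley [18]). Up to isomorphism, there are $2^{O(N)}$ shellable spheres of a fixed dimension with $N$ maximal faces (Benedetti and Ziegler [7]). Together, these facts prove Theorem 4. ∎

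## 4 Constructing the division ring

We need a noncommutative group whose elements are all infinitesimally close to $1$.

Let $\mathfrak n$ be the Lie algebra of strictly upper triangular rational matrices, indexed by the positive integers, with finitely many nonzero entries. Its basis consists of the matrix units $e_{ij}$ with $i<j$. Let $U$ be its universal enveloping algebra.

By the Poincaré–Birkhoff–Witt theorem, the associated graded ring of $U$ is the polynomial ring $\mathbb Q[e_{ij}]$. Order this polynomial ring by the sign of the lexicographically leading coefficient. Call an element of $U$ positive if its part of highest degree is positive. This makes $U$ a linearly ordered ring without zero divisors.

The ring $U$ is an increasing union of enveloping algebras of finite-dimensional Lie algebras. These are Noetherian domains, so $U$ is an Ore domain. The order of an Ore domain extends to its division ring of fractions [10, Chapter VI]. Call this ordered division ring $E$, and put
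$$D=E((\varepsilon)),\qquad\Gamma=1+\varepsilon^2E[[\varepsilon]].$$
Here $\varepsilon$ is central, and a Laurent series has the sign of its lowest nonzero coefficient. Elements of $\varepsilon E[[\varepsilon]]$ have standard part $0$, and $\Gamma$ is a group of positive elements.

For rational $r$, we write $q^r$ for the central element $\exp(r\varepsilon)$. For every $g\in\Gamma$, we have
$$\operatorname{st}\big(\varepsilon^{-1}(q^rg-1)\big)=r.\tag{1}$$

**Lemma 11** (`unitriangular`). There is a group homomorphism $\rho$ from the group of unitriangular matrices $1+\mathfrak n$ to $\Gamma$ such that $\rho(1+e_{ij})>1$ for all $i<j$.

*Proof.* The linear map $\phi(e_{ij})=\varepsilon^{2(j-i)}e_{ij}$ is a homomorphism of Lie algebras from $\mathfrak n$ to $\varepsilon^2U[[\varepsilon]]$. Put $\rho(g)=\exp\phi(\log g)$, where the logarithm is that of matrices and the exponential is taken in $U[[\varepsilon]]$. The Baker–Campbell–Hausdorff formula holds in both settings, so $\rho(gg')=\rho(g)\rho(g')$. Finally, $\rho(1+e_{ij})=\exp(\varepsilon^{2(j-i)}e_{ij})>1$. ∎

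**Lemma 12** (`independentCommutators`). Let $L\ge1$. There exist elements $\tau,w,\kappa\in\Gamma$, and an element $z_\varphi\in\Gamma$ for every function $\varphi:[L]\to\{\pm1\}$, with the following properties. We write $w_s=\tau^sw\tau^{-s}$ for $s\in\mathbb Z$.

- $\kappa>1$, and $\kappa$ commutes with $\tau$, $w$ and every $z_\varphi$
- $z_\varphi w_sz_\varphi^{-1}=\kappa^{\varphi(s)}w_s$ for all $s\in[L]$

*Proof.* Let $V=\mathbb Q[t]/(t-1)^L$. The powers $t^s$ with $s\in[L]$ form a basis of $V$. Let $\hat\varphi$ be the linear functional with $\hat\varphi(t^s)=\varphi(s)$ on this basis. Define affine bijections of $\mathbb Q\times V$ by
$$\begin{aligned}\tau(\gamma,v)&=(\gamma,tv),&w(\gamma,v)&=(\gamma,v+1),\\ \kappa(\gamma,v)&=(\gamma+1,v),&z_\varphi(\gamma,v)&=(\gamma+\hat\varphi(v),v).\end{aligned}$$
Then $w_s$ is the translation of $v$ by $t^s$, and the required identities follow by composition.

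Take as coordinates first $\gamma$, then the coefficients of $(t-1)^{L-1},\dots,(t-1)^0$ in $v$, and last a homogenizing coordinate. All our maps become upper unitriangular matrices, and $\kappa$ becomes $1+e_{1,L+2}$. Apply $\rho$. ∎

## 5 Proving the lower bound in five or more variables

### 5.1 Products of polygons

Let $S\subset\mathbb Q$ be a finite set containing $0$. Let $\delta>0$ be a rational number smaller than all distances between different elements of $S$. Let $H=1+\max_{s\in S}s^2$. Consider the following $2|S|+1$ inequalities in the real plane:
$$\eta-s^2\ge(2s\pm\delta)(\xi-s)\quad(s\in S),\qquad\qquad\eta\le H.$$

They imply $\delta|\xi|\le\eta\le H$, so the solution set is bounded. At the point $(s',s'^2)$ with $s'\in S$, the two inequalities indexed by $s$ have slack $(s'-s)(s'-s\mp\delta)$. This is zero for $s=s'$ and positive otherwise. At $(0,H)$, only the last inequality is tight. Thus the inequalities define distinct edges of a polygon, and the system is simple.

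**Lemma 13** (`deformedProduct`). Let $S_1,\dots,S_k$ be sets as above, with constants $\delta_l$ and $H_l$. For each $l$ and each $s\in S_l$, let $X_{l,s}$ and $Y_{l,s}$ be affine functions over $D$ in the variables $\xi_1,\eta_1,\dots,\xi_k,\eta_k$. Assume that $\operatorname{st}X_{l,s}=\xi_l-s$ and $\operatorname{st}Y_{l,s}=\eta_l-s^2$. Then the system
$$Y_{l,s}\ge(2s\pm\delta_l)X_{l,s},\qquad\qquad\eta_l\le H_l$$
is simple, and its complex does not depend on the chosen functions.

For every $\mathbf s\in S_1\times\dots\times S_k$, the system has a vertex $v(\mathbf s)$ whose tight inequalities are those indexed by the pairs $(l,s_l)$. At this vertex, $X_{l,s_l}=Y_{l,s_l}=0$ and $\operatorname{st}(\xi_l,\eta_l)=(s_l,s_l^2)$ for all $l$.

*Proof.* The standard part of the system describes a product of $k$ polygons, which is simple. Apply `perturbation`. ∎

### 5.2 Reading words from a section

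Each polygon has two coordinates, and we use them to supply two letters of a word.

Let $k\ge2$ and $M\ge1$, and put $S=\{-M,\dots,M\}$. Partition the positions $1,\dots,2k$ into pairs $\{p_l,p'_l\}$ for $l=1,\dots,k$. A *word* assigns a letter $g_p(s)\in\Gamma$ to every position $p$ and every $s\in S$. Its value at $\mathbf s\in S^k$ is
$$W(\mathbf s)=g_{2k}\cdots g_2g_1,$$
where the letters in positions $p_l$ and $p'_l$ are evaluated at $s_l$. A tuple $\mathbf s$ is *balanced* if $s_1+\dots+s_k=0$.

**Lemma 14** (`wordPolytope`). Fix $k$, $M$ and the partition. To every word we can assign a simple system over $D$ with $k(4M+3)$ inequalities in $2k-1$ variables. The complex of this system determines, for every balanced $\mathbf s$, whether $W(\mathbf s)>1$.

*Proof.* Introduce the affine functions
$$y_{p_l}=\xi_l-\eta_l,\qquad y_{p'_l}=\eta_l,\qquad x_0=1,\qquad x_p=1+\varepsilon(y_1+\dots+y_p).$$
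For $r\in\mathbb Q$ and $g\in\Gamma$, put
$$\Lambda_p(r,g)=\varepsilon^{-1}(x_p-q^rg\,x_{p-1})=y_p-\varepsilon^{-1}(q^rg-1)\,x_{p-1}.$$
By (1), the standard part of this function is $y_p-r$. We may therefore apply `deformedProduct`, with all $S_l=S$, to
$$Y_{l,s}=\Lambda_{p'_l}\big(s^2,\,g_{p'_l}(s)\big),\qquad X_{l,s}=\Lambda_{p_l}\big(s-s^2,\,g_{p_l}(s)\big)+Y_{l,s}.$$

At $v(\mathbf s)$, the $2k$ selected functions $\Lambda_p$ vanish. So each $x_p$ arises from $x_{p-1}$ by left multiplication with the selected letter and a central power of $q$. The two exponents in the $l$-th pair add up to $s_l$. Consequently,
$$x_{2k}\big(v(\mathbf s)\big)=q^{s_1+\dots+s_k}\,W(\mathbf s).\tag{2}$$

Choose $\theta>0$ in $D$ smaller than every nonzero value of $|x_{2k}-1|$ at a vertex, and let $h=x_{2k}-1-\theta$. Then $h$ vanishes at no vertex, and it is positive at a vertex exactly when $x_{2k}>1$ there. By (2), it is positive at $v(M,\dots,M)$ and negative at $v(-M,\dots,-M)$.

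By `cutting`, the section $h=0$ is a simple system in $2k-1$ variables. Its complex lists the edges of the product along which $h$ changes sign. The graph of the product is connected and does not depend on the word. Starting from $v(M,\dots,M)$, we can thus recover the sign of $h$ at every vertex. Equation (2) completes the proof. ∎

### 5.3 Choosing the words

Put $M=3m$. Given a function $f:[L]\times[m]\to\{\pm1\}$, take the elements of `independentCommutators`. Define $\zeta_j=\tau^jz_{f(\cdot,j)}$ for $j\in[m]$, and $\zeta_j=1$ for all other $j$. Then
$$\zeta_jw_s\zeta_j^{-1}=\kappa^{f(s,j)}\,w_{s+j}\qquad(s\in[L],\ j\in[m]).\tag{3}$$

**Five variables.** Let $k=3$ and $L=m$. Consider the six-letter word
$$W(i,j,l)=w_{-l}^{-1}\cdot\zeta_j\cdot w_i\cdot\zeta_j^{-1}\cdot1\cdot1,$$
where the two trivial letters are assigned to $i$ and $l$. For $i,j\in[m]$, the tuple $(i,j,-i-j)$ is balanced, and (3) gives $W=\kappa^{f(i,j)}$. By `wordPolytope`, the complex determines $f$. We obtain $2^{m^2}$ different complexes.

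**$4a+3$ variables, where $a\ge1$.** Let $k=2a+2$ and $L=m^{a+1}$. Name the indices $i,j,s_0,\dots,s_{a-1},t_0,\dots,t_{a-1}$. Define two products of $a$ letters each:
$$u=\prod_{c\in[a]}\tau^{m^cs_c},\qquad\qquad\bar u=\prod_{c\in[a]}\tau^{-m^ct_c}.$$
Consider the word
$$W=\big(\bar u\;w_{im^a-i}^{-1}\;\bar u^{-1}\big)\;\zeta_j\;\big(u\;w_{im^a}\;u^{-1}\big)\;\zeta_j^{-1}.$$
It has $4a+4$ letters, and every index controls exactly two of them.

Choose $i,j,s_0,\dots,s_{a-1}\in[m]$ freely. Put $t_0=-(s_0+i+j)$, and put $t_c=-s_c$ for $c\ge1$. The resulting tuple is balanced and has entries in $S$. Let
$$\sigma=s_0+s_1m+\dots+s_{a-1}m^{a-1}+im^a.$$
The first bracket in $W$ equals $w_{\sigma+j}^{-1}$, and the second equals $w_\sigma$. By (3), we have $W=\kappa^{f(\sigma,j)}$. The pair $(\sigma,j)$ ranges over all of $[L]\times[m]$, so the complex again determines $f$. We obtain $2^{m^{a+2}}$ different complexes.

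**Any $d\ge5$.** Take the largest dimension not exceeding $d$ among $5,7,11,15,\dots$. Add at most three new variables, each confined to the interval from $0$ to $1$. This preserves simplicity and keeps different complexes different. We get $2^{m^r}$ complexes, with $r=\lfloor(d+5)/4\rfloor$. The number of inequalities is at most
$$\tfrac{d+1}2(12m+3)+6\le11dm.$$
Add copies of $0\le1$ until there are $n$ inequalities. Each type accounts for at most $n!$ complexes. This proves the second part of Theorem 5. ∎

## 6 Proving the lower bound in four variables

Here we use two polygons and many cuts. In the standard part, each cut removes a unit disk from a planar grid of vertices. Commutators decide which vertices on the boundaries of the disks survive.

Let $(\alpha_t,\beta_t)$, for $t\in[m]$, be distinct rational points on the unit circle with positive coordinates. Let $I$ and $J$ range over $\{3,6,\dots,3m\}$. Let $f(I,J,t)\in\{\pm1\}$ be arbitrary. By `independentCommutators` with $L=3m+1$, there are elements $z_{J,t}\in\Gamma$ such that
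$$w_I^{-1}z_{J,t}\,w_I=\kappa^{f(I,J,t)}\,z_{J,t}.\tag{4}$$

Use the variables $\xi,\eta,\xi',\eta'$, and write
$$\psi=1+\varepsilon\xi,\qquad Q_I=\eta-2I\xi+I^2,\qquad Q'_J=\eta'-2J\xi'+J^2.$$
Let $S_1$ consist of $0$ and all numbers $I+\alpha_t$. Let $S_2$ consist of $0$ and all numbers $J+\beta_t$. Both sets have $m^2+1$ elements.

For $s=I+\alpha_t\in S_1$, define
$$X=\varepsilon^{-1}(\psi-q^sw_I),\qquad Y=Q_I-\alpha_t^2+2I\,X.$$
For $s'=J+\beta_t\in S_2$, define
$$X'=\xi'-J-\beta_tq^{-\alpha_t}z_{J,t}\,\psi,\qquad Y'=Q'_J-(\xi'-J)-\beta_t^2+\beta_tz_{J,t}+(2J+1)X'.$$
Their standard parts are $\xi-s$, $\eta-s^2$, $\xi'-s'$ and $\eta'-s'^2$, respectively. For $s=0$ and $s'=0$, use the coordinate functions themselves. Now `deformedProduct` gives a simple system with $4m^2+6$ inequalities.

Consider the $m^2$ affine functions
$$h_{I,J}=Q_I+Q'_J-(\xi'-J)-1+q^{-I}w_I^{-1}(\xi'-J).$$
Their standard parts are $Q_I+Q'_J-1$. Hence
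$$\operatorname{st}h_{I,J}\big(v(s,s')\big)=(s-I)^2+(s'-J)^2-1.\tag{5}$$
In particular, all of them are positive at $v(0,0)$.

Let $v_{I,J,t}=v(I+\alpha_t,J+\beta_t)$. By (5), every function other than $h_{I,J}$ is positive at this vertex. The equations $X=Y=X'=Y'=0$ hold there, and they give
$$\begin{aligned}\psi&=q^{I+\alpha_t}w_I,&Q_I&=\alpha_t^2,\\ \xi'-J&=\beta_tq^Iz_{J,t}w_I,&Q'_J-(\xi'-J)&=\beta_t^2-\beta_tz_{J,t}.\end{aligned}$$
Using $\alpha_t^2+\beta_t^2=1$ and (4), we find
$$h_{I,J}(v_{I,J,t})=\beta_t\big(w_I^{-1}z_{J,t}w_I-z_{J,t}\big)=\beta_t\big(\kappa^{f(I,J,t)}-1\big)z_{J,t}.$$
This element has the sign $f(I,J,t)$.

Add the inequalities $h_{I,J}+\theta_{I,J}\ge0$ one at a time. Choose $\theta_{I,J}>0$ smaller than every nonzero value of $|h_{I,J}|$ at a vertex of the current system or of the original product. The point $v(0,0)$ satisfies every added inequality strictly. By `cutting`, the system stays simple.

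If $f(I,J,t)=1$, then $v_{I,J,t}$ is a solution of the final system, with its original tight set. If $f(I,J,t)=-1$, then the only point at which those four inequalities are tight has been cut off. Thus the final complex determines $f$.

We obtain $2^{m^3}$ complexes with $5m^2+6$ inequalities. Padding and division by $n!$ complete the proof of Theorem 5. ∎

*Proof of `growthRates`.* The table follows from Theorems 3, 4 and 5, because $\log n!\le n\log n$.

For the uniform estimate, note that a complex is determined by its $d$-element members. Hence $\log\log P(d,n)\le\log\binom nd=O(d\log(n/d))$.

Conversely, put $x=n/d$ and $r=\lfloor(d+5)/4\rfloor\ge\max(2,d/4)$. For $x\ge132$, Theorem 5 applies with some $m\ge x/12$ and gives
$$\log P(d,n)\ge(x/12)^r-4rx\log(4rx).$$
Once $x$ exceeds an absolute constant, the subtracted term is at most half of the first term for every $r\ge2$. Therefore $\log\log P(d,n)\ge\frac d4\log(x/12)-1$. ∎

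## 7 Proving the theorem on cost functions

Identify $s\in\{0,1\}^n$ with the integer $\sigma=\sum_{l\in[n]}2^ls_l$. Choose $C,C'\in F$ with $C'>0$ such that $0<f(s)+C\le C'$ whenever $f(s)\ne\top$. Put $g(\sigma)=f(s)+C$ for these $s$, and put $g(\sigma)=C'+1$ for all other integers $\sigma$.

Let $K$ be the field of rational functions over $F$ in indeterminates $w_\sigma$, $\sigma\in\mathbb Z$. Compare monomials at the largest index where their exponents differ, and order $K$ by the signs of leading coefficients. Both of the automorphisms
$$w_\sigma\mapsto w_{\sigma+1}\qquad\text{and}\qquad w_\sigma\mapsto g(\sigma)w_\sigma$$
preserve this order. Let the generators $\tau$ and $z$ of a free group act by these automorphisms, respectively.

A free group admits an order invariant under multiplication on both sides. When such an ordered group acts on an ordered field by order-preserving automorphisms, the twisted Malcev–Neumann series form a linearly ordered division ring [16, §§14 and 18]. Let $R$ be this ring. Conjugation by $\tau$ and $z$ in $R$ induces the given automorphisms of $K$. With $u=\prod_{l\in[n]}\tau^{2^ls_l}$, we therefore have
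$$z\,(uw_0u^{-1})\,z^{-1}\,(uw_0^{-1}u^{-1})=g(\sigma).$$

The left side is a product $g_{4n+4}\cdots g_1$ in which each factor depends on at most one bit. Suppose that $g_p$ equals $g_p^0$ when $s_l=0$ and $g_p^1$ when $s_l=1$. For a constant factor, take any $l$. Put $x_0=1$ and impose
$$|x_p-g_p^0x_{p-1}|\le Bs_l,\qquad\qquad|x_p-g_p^1x_{p-1}|\le B(1-s_l).$$
Here $B\in R$ is the maximum of $|(g_p^0-g_p^1)g_{p-1}\cdots g_1|$ over all $p$ and all $s\in\{0,1\}^n$.

For Boolean $s$, these $16n+16$ linear inequalities have the unique solution $x_p=g_p\cdots g_1$. Add the inequality $x_{4n+4}\le C'$, and let $c(x)=x_{4n+4}-C$. This proves Theorem 7. ∎

## 8 Related work

### 8.1 Many polytopes and many spheres

The closest earlier results show that spheres greatly outnumber real polytopes.

- Kalai [14] constructed $2^{\Omega(n^{\lfloor(d-1)/2\rfloor})}$ spheres of dimension $d-1$. Making independent choices along a level set of the sum of indices, as in Section 5, is in the spirit of his construction.
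- Nevo, Santos and Wilson [17] raised the exponent to $n^{\lfloor d/2\rfloor}$. They also constructed real 4-polytopes with $\Omega(n^{3/2})$ bipyramidal facets, and observed that the resulting triangulations are too numerous to be all polytopal. The grid of holes in Section 6 is a variant of their arrangement of Aztec diamonds, in polar form. The new step is to resolve all the degeneracies independently while retaining convexity.
- Yang [19] concluded that there are $2^{\Theta(n^{\lfloor d/2\rfloor})}$ shellable $(d-1)$-spheres for $d\ge4$. The count in Section 3 is the one used there.

Deformed products are due to Amenta and Ziegler [3]. Allamigeon, Chen, Gaubert and Goaoc [1] compare the expressive power of linear programs and of games by counting combinatorial types. We know of no earlier enumeration of polytopes over noncommutative ordered division rings.

### 8.2 Computing with noncommuting elements

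Encoding group relations in configurations over division rings goes back to von Staudt's constructions; see Kühne, Pendavingh and Yashfe [15]. Those constructions concern linear dependence and do not address convex position.

The groups in Lemma 12 resemble P. Hall's central extensions of wreath products [12]. Computing by products whose factors each read one input is Barrington's idea [6]. Applebaum and Arkis [4] found a related phenomenon in secret sharing, where very long secrets allow arbitrary predicates to be handled at a constant rate.

## 9 Conclusion

The passage from fields to division rings in Farkas' lemma enlarges the class of feasible regions substantially. From four variables on, almost every simple feasible region over a division ring has a type that no ordered field can produce. In five and seven variables, the types are as numerous as shellable spheres, up to a constant factor in the exponent.

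We have not determined the order of $\log P(d,n)$ for $d=4$, $d=6$ or $d\ge8$. For large $d$, the power of $n$ lies between about $d/4$ and $d/2$. Our words spend four letters on almost every free index, while a polygon supplies only two. Reaching the upper bound would require a more economical encoding.

## Appendix: dependencies between theorems

| Result | Depends on |
|---|---|
| `cutting`, `perturbation`, **`upperBound`** | `vertexStructure` |
| `independentCommutators` | `unitriangular` |
| `deformedProduct` | `perturbation` |
| `wordPolytope` | `deformedProduct`, `cutting`, `vertexStructure` |
| **`manyPolytopes`** | `independentCommutators`, `wordPolytope`, `deformedProduct`, `cutting` |
| **`growthRates`** | `fewPolytopes`, `upperBound`, `manyPolytopes` |
| **`linearSizeFormulation`** | none of the above |
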